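# Detecting Spurious Limits of Smoothing Continuation for Programs with Complementarity Constraints Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima and Pang proved that limits of second-order points of smoothed complementarity-constrained programs are B-stationary, assuming linear independence and asymptotic weak nondegeneracy. We ask how far the latter assumption can be relaxed when a strongly convex quadratic function is minimized subject only to $0\le x\perp y\ge0$. It can be waived at any one pair $(x_i,y_i)$, but not at two. Deciding whether some limit fails to be B-stationary is complete for the existential theory of the reals, even for Hessians within any fixed positive distance of the identity. Two unconditional lower bounds also follow. An exact criterion given by polynomial sign conditions on the data needs degree $2^{\Omega(m^{1/5})}$ for $m$ pairs. Even when all limits are B-stationary, local minimizers can stay away from the B-stationary points until the smoothing parameter is doubly exponentially small.

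**Keywords:** Complementarity constraints, smoothing continuation, asymptotic weak nondegeneracy, B-stationarity, existential theory of the reals.

**AMS subject classification:** 90C33, 90C60, 14P10

## 1 Introduction

This paper is concerned with the program with complementarity constraints

$$\begin{array}{lll}\text{P:}&\text{minimize}& f(z)\equiv\tfrac12z^TQz+c^Tz\\ &\text{subject to}& x\ge0,\quad y\ge0,\quad x^Ty=0,\end{array}$$

where $z=(x,y)\in\Re^{2m}$ and $Q$ is symmetric positive definite. The linear independence constraint qualification (LICQ) for such programs holds at every feasible point of P. Smoothing continuation methods [6, 7] let $\varepsilon$ decrease to zero in

$$\begin{array}{lll}\text{P}^\varepsilon\text{:}&\text{minimize}& f(z)\\ &\text{subject to}& x_i>0,\quad y_i>0,\quad x_iy_i=\varepsilon/2,\qquad i=1,\dots,m.\end{array}$$

Fukushima and Pang [7] treated general nonlinear data under LICQ. They showed that points satisfying the second-order necessary conditions of the smoothed problems can only converge to a B-stationary point, provided the sequence is *asymptotically weakly nondegenerate*. For P, this means that $x_i$ and $y_i$ are of the same order whenever both tend to zero. The assumption concerns the generated sequence, and one would like to replace it by an exact condition on the problem.

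Later work has supplied other sufficient conditions. For a closely related relaxation, Scholtes [17] proved that the limits are M-stationary, and B-stationary under upper level strict complementarity. Results of this type for penalty methods and other relaxations appear in [8, 11]. Bouza and Still [5] and Lämmel and Shikhman [10] describe the smoothed problems near nondegenerate stationary points. Recent algorithms obtain B-stationarity through combinatorial steps [4, 15], and [4] exhibits a penalty method that misses it under LICQ. We know of no exact criterion for the smoothing method and no earlier lower bound on the complexity of one.

Call a limit of second-order points *spurious* if it is not B-stationary. We prove the following for problem P.

1. A sequence that violates asymptotic weak nondegeneracy at only one pair has no spurious limit. If $Q$ is diagonal, there are no spurious limits at all (Proposition 2.1).
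2. For every $\eta\in(0,1]$, a normalized quartic form can be encoded affinely in a problem with $\|Q-I\|\le\eta$ that has a spurious limit exactly when the form is not positive definite. That limit is reached by local minimizers that violate the assumption at exactly two pairs (Theorem 3.1).
3. Consequently, deciding whether a spurious limit exists is $\exists\mathbb R$-complete (Theorem 3.2). The construction also gives the two unconditional bounds stated in the abstract (Corollaries 3.1 and 3.2).

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to deciding existential sentences over the reals. It lies between NP and PSPACE [16]. By comparison, B-stationarity of a given point of P is checked by inspecting signs, and the decision version of solving P globally is in NP. These are worst-case results. Our examples violate upper level strict complementarity, as every example with a spurious limit must.

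Several ingredients come from elsewhere. Quartic polynomials are a familiar source of hardness in local optimization [2, 13]. Systems of linear equations and hyperbolas are known to be $\exists\mathbb R$-hard [1]. This does not apply directly to $\text{P}^\varepsilon$, whose constraints are uncoupled and which always has a minimizer. The idea of using a curve as a parabola at a very small scale appears in [12]. Lemma 3.1 is a polynomial-size form of Hilbert's identity, in the manner of [9].

**Notations:** Norms are Euclidean or spectral, $\circ$ is the componentwise product, and $\mathbf 1$ is a vector of ones. Partial derivatives of $f$ are written $f_{x_i}$ and $f_{y_i}$. We always put $s=\sqrt{\varepsilon/2}$ and $\tau=s^{2/3}$, so that $x_iy_i=s^2=\tau^3$ in $\text{P}^\varepsilon$. For a quartic form $p$, we write $|p|$ for the sum of the absolute values of its coefficients and $\mu(p)$ for its minimum on the unit sphere.

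## 2 Preliminaries

Pair $i$ is *biactive* at a feasible point $\bar z$ of P if $\bar x_i=\bar y_i=0$. The point $\bar z$ is *B-stationary* if $\nabla f(\bar z)$ has a nonnegative inner product with every vector in the tangent cone of the feasible set. Since that set is a product, this amounts to

$$\bar z\circ\nabla f(\bar z)=0\tag{1}$$

together with $f_{x_i}(\bar z)\ge0$ and $f_{y_i}(\bar z)\ge0$ for every biactive pair $i$.

The feasible set of $\text{P}^\varepsilon$ is a smooth manifold. The KKT points are the critical points of the restriction of $f$ to it, and are characterized by

$$x_if_{x_i}(z)=y_if_{y_i}(z),\qquad i=1,\dots,m.\tag{2}$$

A KKT point is a *second-order point* if the Hessian of the restriction is positive semidefinite there. These are conditions (11) and (12) of [7]. The $i$th multiplier used in [7] equals $f_{x_i}+f_{y_i}$, so it converges whenever $z$ does.

A *limit of the method* is the limit $\bar z$ of second-order points $z^\varepsilon$ of $\text{P}^\varepsilon$, as $\varepsilon$ runs through some sequence tending to zero. A biactive pair is *exceptional* for this sequence if $x_i^\varepsilon/y_i^\varepsilon$ or its reciprocal is unbounded. Asymptotic weak nondegeneracy says that no pair is exceptional. We usually omit the superscript $\varepsilon$.

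The next lemma adapts the curvature argument of [7, 17].

**Lemma 2.1** *Let second-order points $z^\varepsilon$ converge to $\bar z$. Then $\bar z$ is feasible for P and satisfies (1). If pair $i$ is biactive and $f_{x_i}(\bar z)<0$, then $x_i=O(y_i^2)$, $f_{y_i}(z^\varepsilon)<0$ for small $\varepsilon$, and $f_{y_i}(\bar z)=0$. The same holds with $x$ and $y$ interchanged.*

**Proof.** Feasibility is clear. In the limit one side of (2) vanishes, which gives (1). The second derivative of $f$ along the curve $t\mapsto(x_i\exp(t),\,y_i\exp(-t))$ at $t=0$ is nonnegative. By (2), it equals $2x_if_{x_i}+O(x_i^2+y_i^2)$. Hence $x_i=O(y_i^2)$, and $f_{y_i}=x_if_{x_i}/y_i$ is negative and tends to zero. □

Thus a spurious limit has a biactive pair at which one partial derivative is negative and the other is zero.

**Proposition 2.1** *Let second-order points $z^\varepsilon$ converge to $\bar z$. If at most one pair is exceptional, or if $Q$ is diagonal, then $\bar z$ is B-stationary.*

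**Proof.** Suppose that pair $i$ is biactive and, without loss of generality, $f_{x_i}(\bar z)<0$. If $Q$ is diagonal, then $f_{y_i}(\bar z)=0$ implies $f_{y_i}(z^\varepsilon)>0$, contrary to Lemma 2.1.

In the other case, Lemma 2.1 shows that $i$ is the exceptional pair, that $x_i\le s$, and that $s^2=O(y_i^3)$. Let $J$ consist of the coordinate $y_i$ and the support of $\bar z$, and put $\Delta=z^\varepsilon-\bar z$. All coordinates of $\Delta$ outside $J$ are $O(s)$. Since $\nabla_Jf(\bar z)=0$, we obtain

$$\nabla_Jf(z^\varepsilon)=Q_{JJ}\Delta_J+O(s).$$

By (2), the partial derivatives on the support of $\bar z$ are $O(s^2)$. Also $y_if_{y_i}<0$. Multiplying the last display by $\Delta_J^T$ therefore gives $\Delta_J^TQ_{JJ}\Delta_J\le O(s)\|\Delta_J\|$. Hence $y_i=O(s)$, which contradicts $s^2=O(y_i^3)$. □

We shall use three published facts.

**Proposition 2.2**

(a) [1] *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$.*

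(b) [3] *There is a constant $c_1$ with the following property. If an existential formula over the reals has one free variable, rational coefficients, degree at most four and bit length $L$, then its truth value is constant on the interval $(0,2^{-2^{L^{c_1}}}]$.*

(c) [14] *For $k\ge2$, the Zariski closure of the boundary of the cone of nonnegative quartic forms in $k$ variables is the discriminant hypersurface, which is irreducible of degree $k3^{k-1}$.*

Part (b) is the bit-size bound for quantifier elimination [3, Theorem 14.16] combined with Cauchy's lower bound on nonzero roots.

## 3 Main Results

The construction has four groups of pairs. Pairs 1 and 2 sit, to leading order, on the border between having and not having a local minimizer near the origin. Pairs 3 and 4 push them in opposite directions. A third group is attached to pair 3 and makes the strength of its push depend on $\mu(p)$. The last group supplies the number $s$, which cannot appear in the objective itself.

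We begin by writing quartic forms in terms of squares of coordinates.

**Lemma 3.1** *In time polynomial in $k$, one can construct integers $3\le\nu\le n=O(k^5)$, an integer $n\times k$ matrix $A$, and a rational linear map $R$ from quartic forms in $k$ variables to symmetric $n\times n$ matrices, such that $\|R(p)\|\le|p|$ and every $v=Au$ satisfies*

$$\|v\|^2=\nu\|u\|^2,\qquad\|v\circ v\|^2=\nu\|u\|^4,\qquad(v\circ v)^TR(p)(v\circ v)=p(u).$$

**Proof.** Take a field $\mathbb F$ of characteristic two with $k\le|\mathbb F|\le2k$, distinct elements $t_1,\dots,t_k$, and a nonzero $\mathbb F_2$-linear map $\ell:\mathbb F\to\mathbb F_2$. Each of the $n_0=|\mathbb F|^4$ polynomials $\pi$ of degree at most three gives a sign vector with entries $\sigma_j=(-1)^{\ell(\pi(t_j))}$. By interpolation, any four or fewer entries are independent and uniform over this list. Hence

$$\sum_\sigma(\sigma^Tu)^2=n_0\|u\|^2,\qquad\sum_\sigma(\sigma^Tu)^4=n_0\Big(3\|u\|^4-2\sum_ju_j^4\Big),$$

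and $\sum_\sigma\sigma_i\sigma_j(\sigma^Tu)^2=2n_0u_iu_j$ for $i\ne j$.

Let the rows of $A$ be these sign vectors and $2n_0$ copies of each unit vector. The first two identities then hold with $\nu=3n_0$. Every quadratic monomial in $u$ has the form $b^T(v\circ v)$ with $\|b\|\le1$. Every quartic monomial is therefore represented by a matrix $\frac12(b_1b_2^T+b_2b_1^T)$ of norm at most one. Extend linearly. □

Fix $\eta\in(0,1]$ and a quartic form $p$ with $|p|\le1$. Put $\mu=\mu(p)$ and

$$a=\frac1{\lceil100/\eta\rceil},\qquad\lambda=\frac an,\qquad K=I+\lambda R(p),\qquad\Pi=I-\frac1\nu AA^T.$$

Then $\Pi$ is the orthogonal projector whose kernel is the range of $A$. Lemma 3.1 gives

$$\kappa\equiv\max_{\Pi v=0,\ v\ne0}\frac{(\mathbf 1^T(v\circ v))^2}{(v\circ v)^TK(v\circ v)}=\frac{\nu^2}{\nu+\lambda\mu}.\tag{3}$$

In particular, $1\le\kappa\le2n$ and $\kappa\ge\nu-\lambda\mu$. Moreover, $\kappa<\nu$ if $\mu>0$.

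In the estimates below, through the proof of Theorem 3.1, constants in $O(\cdot)$ are bounded by a power of $1/\lambda$. The phrase "$\tau$ is small" means that $\tau$ is at most a suitable power of $\lambda$. The exponents are absolute constants.

The next lemma shows how a group of hyperbolas computes $\kappa$.

**Lemma 3.2** *There is an absolute integer $c_0\ge1$ with the following property. For $b,s>0$ and $w\in\Re^n$, put $e_i=\sqrt{w_i^2+4s^2}-2s$ and*

$$E_b(w)=\tfrac12e^TKe-b\,\mathbf 1^Te+\tfrac\lambda2\|\Pi w\|^2.$$

*Every critical point of $E_b$ satisfies $\|e\|\le3\sqrt n\,b$. If $\rho\equiv b/s\le1$, then every critical point satisfies $\mathbf 1^Te/b\le\kappa+\lambda^{-c_0}\rho$, and every global minimizer satisfies $\mathbf 1^Te/b\ge\kappa-\lambda^{-c_0}\rho$.*

**Proof.** Note that $e_i\ge0$ and $w_i^2=e_i(e_i+4s)$. At a critical point,

$$\lambda(\Pi w)_i+\frac{w_i}{e_i+2s}(Ke-b\mathbf 1)_i=0.\tag{4}$$

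Multiplying by $w_i$ and summing, we get

$$\lambda\|\Pi w\|^2+\sum_i\Big(2-\frac{e_i}{e_i+2s}\Big)e_i(Ke-b\mathbf 1)_i=0.\tag{5}$$

The first factor in each summand lies in $[1,2]$. Thus $(1-2\lambda)\|e\|^2\le2\sqrt n\,b\|e\|$, which proves the first claim.

Let $\rho\le1$. Then $Ke-b\mathbf 1=O(b)$ and $\|w\|^2=O(bs)$, and (4) gives $\|\Pi w\|=O(\rho)\|w\|$. Hence $\|\Pi w\|^2=O(\rho b^2)$, and (5) yields

$$e^TKe=b\,\mathbf 1^Te+O(\rho b^2),\qquad E_b(w)=-\tfrac12b\,\mathbf 1^Te+O(\rho b^2).\tag{6}$$

The vector $v=w-\Pi w$ satisfies $\Pi v=0$ and

$$e-\frac{v\circ v}{4s}=\frac{w\circ w-v\circ v-e\circ e}{4s}=O(\rho b).\tag{7}$$

Put $t=\mathbf 1^Te/b$. By (3), (7) and (6), we have $t^2\le\kappa t+O(\rho)$. Since $\kappa\ge1$, this gives $t\le\kappa+O(\rho)$.

Finally, take a maximizer $v$ in (3), scaled so that $\|v\|^2=4sb\kappa$. The vector $\tilde e=v\circ v/(4s)$ satisfies $\mathbf 1^T\tilde e=b\kappa$ and $\tilde e^TK\tilde e=b^2\kappa$. At $w=v$ we have $0\le e\le\tilde e$ and $\tilde e-e=e\circ e/(4s)=O(\rho b)$. Hence $E_b(v)=-\frac12b^2\kappa+O(\rho b^2)$. Comparison with (6) gives $t\ge\kappa-O(\rho)$ at a global minimizer. □

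We now define the problem. Put

$$\delta=\lambda^{c_0},\qquad\gamma=1-2a^2,\qquad N=2(n+2)/a^2.$$

The pairs are indexed by the disjoint union of $\{1,2,3,4\}$, a set $\mathcal M$ of size $n$, and a set $\mathcal N$ of size $N$. Write $\hat{\mathcal M}=\{3,4\}\cup\mathcal M$, and introduce the linear forms

$$r=\frac1{2N}\sum_{j\in\mathcal N}(x_j+y_j),\qquad w_i=x_i-y_i,\qquad e_i=x_i+y_i-2r\quad(i\in\hat{\mathcal M}),$$

$$d_3=\delta\big(2x_2-(2a+4a^3)x_1\big),\qquad d_4=2a\gamma\delta x_1.$$

Let $w=(w_i)_{i\in\mathcal M}$, $e=(e_i)_{i\in\mathcal M}$ and $\hat e=(e_3,e_4,e)$. Define the symmetric matrix $\hat K$ by

$$\hat e^T\hat K\hat e=e_3^2+(1-\delta^2\nu)e_4^2+e^TKe-2\delta e_3\mathbf 1^Te.$$

Problem $\text{P}(p)$ is problem P with the objective

$$f=g+h-d_3w_3-d_4w_4,\tag{8}$$

where

$$\begin{aligned}g&=\tfrac12(x_1^2+x_2^2)+\tfrac12(1+a^2)y_1^2+\tfrac12(1+4a^2)y_2^2-3ay_1y_2+\gamma(x_2-4a^3x_1),\\ h&=\tfrac12\hat e^T\hat K\hat e+\tfrac\lambda2\|\Pi w\|^2-\sum_{i\in\hat{\mathcal M}}x_iy_i+\tfrac12\sum_{j\in\mathcal N}(x_j^2+y_j^2).\end{aligned}$$

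The number of pairs is at most an absolute constant times $k^5/\eta^2$. The vector $c$ does not depend on $p$, and $Q$ is affine in $p$. For fixed $\eta$ and rational $p$, the data are computable in polynomial time.

Let $z_F$ collect the coordinates of all pairs other than 1 and 2, and let $Q_F$ be the corresponding principal submatrix of $Q$. Then $h=\frac12z_F^TQ_Fz_F$.

**Lemma 3.3** *Problem $\mathrm P(p)$ satisfies $\|Q-I\|\le\eta/4$. Its B-stationary points have norm at least $3a^3$. Every limit of the method other than the origin is B-stationary.*

**Proof.** Write $\hat e=Tz_F=T_0z_F-2r\mathbf 1$, where $(T_0z_F)_i=x_i+y_i$. Then $\|T_0\|=\sqrt2$ and $\|T-T_0\|=a$, so $\|T\|\le3/2$. Also $\|\hat K-I\|\le\delta^2\nu+\lambda+\delta\sqrt n\le3a$. It follows that $\|T^T\hat KT-T_0^TT_0\|\le10a$. Observe that

$$\tfrac12\|T_0z_F\|^2-\sum_{i\in\hat{\mathcal M}}x_iy_i=\tfrac12\sum_{i\in\hat{\mathcal M}}(x_i^2+y_i^2).$$

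The remaining contributions to $\|Q-I\|$ are at most $4a$ from $g$, $2a$ from the term with $\Pi$, and $9a$ from $d_3w_3+d_4w_4$. The total is at most $25a\le\eta/4$.

The origin is not B-stationary, since $f_{x_1}(0)=-4a^3\gamma<0$. Let $z\ne0$ be a feasible point of $\text{P}(p)$ satisfying (1). Summing (1) gives $z^TQz+\gamma x_2=4a^3\gamma x_1$. Hence $x_1>0$, $y_1=0$ and $\|z\|\le6a^3$. Furthermore $f_{x_1}(z)=0$, so $\|Qz\|\ge4a^3\gamma$ and $\|z\|\ge3a^3$.

By Lemma 2.1, it remains to show that no biactive pair of this point has one negative and one zero partial derivative.

*Pairs 1 and 2.* Pair 1 is not biactive. We have $f_{x_2}=\gamma+x_2-2\delta w_3>0$ and $f_{y_2}=(1+4a^2)y_2\ge0$. In particular, $x_2=0$.

*Pairs 3 and 4.* Since $x_2=0<x_1$, the numbers $|d_3|$ and $|d_4|$ are positive and within a factor two of each other. Summing (1) over the coordinates of $z_F$ gives

$$\tfrac34\|z_F\|^2\le d_3w_3+d_4w_4\le\|(d_3,d_4)\|\,\|z_F\|.$$

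If $i\in\{3,4\}$ is biactive, its partial derivatives differ from $-d_i$ and $d_i$ by at most $\|(Q_F-I)z_F\|\le\frac13\|(d_3,d_4)\|<|d_i|$. So neither is zero.

*Pairs in $\mathcal M$.* Put $B=2r+\delta e_3=2(1-\delta)r+\delta(x_3+y_3)$, so that $B\ge r\ge0$. The derivatives $f_{x_i}$ and $f_{y_i}$ differ from $x_i-B$ and $y_i-B$ by at most $\omega\equiv\lambda(\|e\|+\|w\|)$. By (1), $|w_i|=x_i+y_i\le B+\omega$, and hence $|e_i|\le2B+\omega$. Thus $\omega\le a(3B+2\omega)$, which gives $\omega\le B/2$. At a biactive pair the two derivatives are therefore both negative or both zero.

*Pairs in $\mathcal N$.* At a biactive pair the two derivatives are equal. □

We turn to the smoothed problems of $\text{P}(p)$. Call a feasible point of $\text{P}^\varepsilon$ *centered* if $x_j=y_j=s$ for all $j\in\mathcal N$. At such a point $r=s$, and $e_i=\sqrt{w_i^2+4s^2}-2s$ for $i\in\hat{\mathcal M}$.

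**Lemma 3.4** *Let $z$ be feasible for $\mathrm P^\varepsilon$, with $\|\hat e\|\le6\sqrt{n+2}\,s$. If $z$ is a KKT point, then it is centered. If $z$ is centered and is a local minimizer among centered points, then it is a local minimizer of $\mathrm P^\varepsilon$.*

**Proof.** Write $f=\frac12\sum_{j\in\mathcal N}(x_j^2+y_j^2)+\tilde f$, where $\tilde f$ depends on the pairs in $\mathcal N$ only through $r$. Its derivative in $r$ is $\tilde f_r=-2\cdot\mathbf 1^T\hat K\hat e$, so $|\tilde f_r|\le13(n+2)s<4Ns$. For $j\in\mathcal N$, condition (2) reads

$$(x_j-y_j)\Big(x_j+y_j+\frac{\tilde f_r}{2N}\Big)=0.$$

The second factor is positive because $x_j+y_j\ge2s$. This proves the first claim.

Every feasible point satisfies $r\ge s$ and $f\ge2Nr^2-Ns^2+\tilde f$, with equality in both at centered points. Near $z$, the right-hand side of the second inequality has derivative $4Nr+\tilde f_r>0$ in $r$. Centering a nearby feasible point therefore does not increase $f$. □

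The response of pairs 3 and 4 is described by the function

$$\psi(\omega)=\omega\Big(1-\frac2{\sqrt{\omega^2+4}}\Big)=\frac{\omega^3}{\sqrt{\omega^2+4}\,\big(\sqrt{\omega^2+4}+2\big)}.$$

It is odd and increasing, and $\psi(\omega)/\omega$ increases for $\omega>0$. Also $\psi(\omega)\ge\omega^3/10$ on $[0,1]$, and $\psi(\omega)/\omega^3\to1/8$ as $\omega\to0$.

**Lemma 3.5** *Let $\tau\le1$. Let $z$ be a centered point that satisfies (2) for all $i\in\hat{\mathcal M}$ and has $0<d_3,d_4\le\tau^2/20$. Then $e_3>0$. With $\kappa_3=\mathbf 1^Te/(\delta e_3)$ and $\kappa_4=\nu$, we have $0\le\delta^2\kappa_i\le1/2$ and*

$$\psi(w_i/s)=\frac{d_i}{s(1-\delta^2\kappa_i)},\qquad0<w_i\le\tau^{5/3}\qquad(i=3,4).\tag{9}$$

*Moreover, $\|\hat e\|\le s\tau^{1/3}$ and $\kappa_3\le\kappa+\tau^{1/3}$. If $w$ is a global minimizer of $E_{\delta e_3}$, then also $\kappa_3\ge\kappa-\tau^{1/3}$.*

**Proof.** Use $w_i$ as the coordinate on the $i$th hyperbola, for $i\in\hat{\mathcal M}$. The products $x_iy_i$ are constant, so stationarity in $w_3$ and $w_4$ reads

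$$(e_3-\delta\mathbf 1^Te)\frac{w_3}{e_3+2s}=d_3,\qquad(1-\delta^2\nu)\frac{e_4w_4}{e_4+2s}=d_4.$$

Hence $w_3\ne0$ and $e_3>0$. Stationarity in $w$ says that $w$ is a critical point of $E_b$ with $b=\delta e_3$. By Lemma 3.2, $\|e\|\le3\sqrt n\,\delta e_3\le e_3$ and $0\le\kappa_3\le3n$. This gives the bounds on $\delta^2\kappa_i$. The equations in (9) follow because $e_iw_i/(e_i+2s)=s\psi(w_i/s)$.

Their right-hand sides are positive and at most $\tau^{1/2}/10\le\psi(\tau^{1/6})$. Therefore $0<w_i\le s\tau^{1/6}=\tau^{5/3}$ and $e_i\le w_i^2/(4s)\le s\tau^{1/3}/4$ for $i=3,4$. This bounds $\|\hat e\|$. It also gives $b/s\le\delta\tau^{1/3}$, so Lemma 3.2 yields the two bounds on $\kappa_3$. □

For the first two pairs we use coordinates $Y_1,Y_2>0$ defined by $y_i=\tau Y_i$ and $x_i=\tau^2/Y_i$. With the other pairs fixed, the derivatives of $f/\tau^2$ in these coordinates are

$$D_1=(1+a^2)Y_1-3aY_2-\frac{f_{x_1}}{Y_1^2},\qquad D_2=(1+4a^2)Y_2-3aY_1-\frac{f_{x_2}}{Y_2^2}.\tag{10}$$

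The coefficients of $g$ were chosen to give the following identity, which is verified by expansion:

$$Y_1^2D_1+4a^3Y_2^2D_2=(Y_1-2aY_2)^2\big((1+a^2)Y_1+a(1+4a^2)Y_2\big)-S,\tag{11}$$

where

$$S\equiv f_{x_1}+4a^3f_{x_2}=x_1+4a^3x_2+2a\gamma\delta(w_3-w_4).\tag{12}$$

In particular, $S\ge0$ at every KKT point. Note also that

$$d_3=d_4=\gamma\delta\tau^2\quad\text{when}\quad(Y_1,Y_2)=(2a,1).\tag{13}$$

We can now prove the main theorem.

**Theorem 3.1** *Let $0<\eta\le1$, and let $p$ be a quartic form in $k$ variables with $|p|\le1$. There is an $\varepsilon_0>0$, depending only on $k$ and $\eta$ and with $1/\varepsilon_0$ bounded by a polynomial in $k/\eta$, such that the following hold for $\mathrm P(p)$.*

(a) *If $0<\varepsilon\le\varepsilon_0$ and $\varepsilon\ge2\mu(p)^9$, then $\mathrm P^\varepsilon$ has a local minimizer $z^\varepsilon$ with $\|z^\varepsilon\|\le2\varepsilon^{1/3}\le a^3$. It satisfies $x_i/y_i=O(\tau)$ for $i=1,2$, and $x_i/y_i=1+O(\tau^{1/6})$ for all other $i$.*

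(b) *If $\mu(p)>0$, then no sequence of KKT points of $\mathrm P^\varepsilon$ with $\varepsilon\to0$ converges to the origin.*

*Consequently, $\mathrm P(p)$ has a spurious limit if and only if $p$ is not positive definite. In that case the origin is the only spurious limit, and it is reached by local minimizers with exactly two exceptional pairs.*

**Proof.** (a) The hypothesis $\varepsilon\ge2\mu^9$ means $\mu\le\tau^{1/3}$. Let $\tau$ be small. Minimize $f$ over the centered points for which

$$Y_1=2a+\theta_1,\qquad Y_2=1+\theta_2,\qquad0\le\theta_1\le\tau^{3/4},\qquad|\theta_2|\le\tau^{3/4}.\tag{14}$$

This set is closed and $f$ is coercive, so a minimizer $z$ exists. We show that none of the inequalities in (14) is active at $z$.

By (13), $d_i=\gamma\delta\tau^2(1+O(\tau^{3/4}))$ for $i=3,4$. The pairs in $\hat{\mathcal M}$ range over their whole hyperbolas, so all of Lemma 3.5 applies. In particular,

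$$\kappa_3\ge\nu-\lambda\mu-\tau^{1/3}\ge\nu-2\tau^{1/3}.$$

It follows from (9) that

$$\frac{\psi(w_3/s)}{\psi(w_4/s)}=\frac{d_3}{d_4}\cdot\frac{1-\delta^2\nu}{1-\delta^2\kappa_3}\ge\big(1-O(\tau^{3/4})\big)\big(1-4\delta^2\tau^{1/3}\big)\ge1-\tau^{1/3}.$$

If $w_3<w_4$, the left-hand side is at most $w_3/w_4$, because $\psi(\omega)/\omega$ is increasing. In all cases, then, $w_3-w_4\ge-\tau^{1/3}w_4\ge-\tau^2$. Since $x_1\ge\tau^2/(3a)$, we obtain from (12) and (9)

$$\tau^2\le S=O(\tau^{5/3}).\tag{15}$$

Next, $f_{x_2}=\gamma+O(\tau^{5/3})$. Expanding (10) gives

$$D_2=3\theta_2-3a\theta_1+O(\tau^{3/2}).\tag{16}$$

If $|\theta_2|=\tau^{3/4}$, then $D_2$ has the sign of $\theta_2$, and moving $\theta_2$ inward decreases $f$. Hence $|\theta_2|<\tau^{3/4}$ and $D_2=0$. Identity (11) becomes

$$Y_1^2D_1=(\theta_1-2a\theta_2)^2\,\Gamma-S,$$

where $\Gamma=(1+a^2)Y_1+a(1+4a^2)Y_2\in[2a,1]$.

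- If $\theta_1=\tau^{3/4}$, the first term on the right is at least $a\tau^{3/2}/2$. Then $D_1>0$ by (15).
- If $\theta_1=0$, then (16) gives $\theta_2=O(\tau^{3/2})$, so the first term is $O(\tau^3)$. Then $D_1<0$ by (15).

Both cases contradict minimality. Thus $z$ is a local minimizer among centered points. Since $\|\hat e\|\le s\tau^{1/3}$, Lemma 3.4 makes it a local minimizer of $\text{P}^\varepsilon$.

The same bound on $\hat e$ gives $w_i=O(s\tau^{1/6})$ for $i\in\hat{\mathcal M}$. Together with (14), this yields the stated ratios. It also shows that all coordinates other than $y_1,y_2$ are $O(s)$, so $\|z\|\le2\tau\le2\varepsilon^{1/3}\le a^3$ for small $\tau$. Every smallness requirement used is a fixed power of $\lambda$, which gives the bound on $\varepsilon_0$.

(b) Suppose that KKT points converge to the origin as $\varepsilon\to0$. Then $f_{x_1}\to-4a^3\gamma$, $f_{x_2}\to\gamma$ and $S\to0$.

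We first locate pairs 1 and 2. From $D_1=0$ we eventually get $Y_1<3aY_2$. Then $D_2=0$ gives

$$(1-5a^2)Y_2^3\le f_{x_2}\le(1+4a^2)Y_2^3,$$

so $Y_2$ is bounded and bounded away from zero. By (11), $Y_1-2aY_2\to0$. Substituting into $D_2=0$ gives $\gamma Y_2^3\to\gamma$. Hence $(Y_1,Y_2)\to(2a,1)$. It follows that $x_1,x_2=O(\tau^2)$ and, by (13),

$$d_i/\tau^2\to\gamma\delta\qquad(i=3,4).\tag{17}$$

We next show that the points are eventually centered. Put $\zeta=\nabla_Ff-z_F$. Since $\tau^2=o(s)$, we have $\zeta=(Q_F-I)z_F+o(s)$. For $i\ne1,2$, condition (2) reads $x_i^2-y_i^2=y_i\zeta_{y_i}-x_i\zeta_{x_i}$. Therefore $|x_i-y_i|\le\max(|\zeta_{x_i}|,|\zeta_{y_i}|)$. Since $s$ lies between $x_i$ and $y_i$, this implies

$$\|z_F-s\mathbf 1\|\le\|\zeta\|\le\tfrac14\|z_F-s\mathbf 1\|+s\|(Q_F-I)\mathbf 1\|+o(s).$$

At $z_F=\mathbf 1$, both $\hat e$ and $w$ vanish. Thus $(Q_F-I)\mathbf 1$ equals $-2$ on the coordinates of $\hat{\mathcal M}$ and zero elsewhere, and its norm is $\sqrt{8(n+2)}$. Eventually $\|z_F-s\mathbf 1\|\le4\sqrt{n+2}\,s$, and so

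$$\|\hat e\|=\|T(z_F-s\mathbf 1)\|\le6\sqrt{n+2}\,s.$$

By Lemma 3.4, the points are centered.

Lemma 3.5 now applies. From (9), (17) and $\psi(\omega)/\omega^3\to1/8$, we obtain

$$\frac{w_i}{\tau^{5/3}}=2\Big(\frac{\gamma\delta}{1-\delta^2\kappa_i}\Big)^{1/3}+o(1)\qquad(i=3,4).$$

Since $\mu>0$, we have $\limsup\kappa_3\le\kappa<\nu=\kappa_4$. Then (12) gives $\limsup S/\tau^{5/3}<0$. This contradicts $S\ge0$.

The final assertions follow from (a), (b) and Lemma 3.3. □

The argument for (a) also applies to the objective $g$ alone, with $S=x_1+4a^3x_2$. So two exceptional pairs already produce a spurious limit when $m=2$. The remaining pairs are what make the existence of such a limit hard to decide.

**Theorem 3.2** *For problems P with rational data, each of the following questions is $\exists\mathbb R$-complete:*

(i) *Does the method have a spurious limit?*

(ii) *Is a given rational point $\bar z$ a limit of the method?*

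*Both remain complete under the restriction $\|Q-I\|\le\eta$, for any fixed $\eta>0$.*

**Proof.** Take a system as in Proposition 2.2(a), and introduce further variables $\xi_0$ and $\xi_i'$. Replace its equations by the quadratic forms

$$\xi_0(\xi_i-\xi_0),\qquad\xi_0(\xi_i+\xi_j-\xi_l),\qquad\xi_i\xi_j-\xi_0^2,$$

respectively. For every original variable, add the form $(2\xi_i-\xi_0)(\xi_i-2\xi_0)+(\xi_i')^2$. A common zero with $\xi_0=0$ is trivial, and a common zero with $\xi_0=1$ exists exactly when the system is solvable in $[1/2,2]$.

Let $p$ be the sum of the squares of these forms, scaled so that $|p|\le1$. The system is solvable exactly when $p$ is not positive definite. Theorem 3.1 now proves hardness of (i), and of (ii) with $\bar z=0$.

For membership we use the standard device of replacing an infinitesimal by a number obtained through repeated squaring; see [16]. In the coordinates $\log x_i$, the restriction of $f$ has a Hessian whose entries are quadratic polynomials in $z$. This matrix is positive semidefinite exactly when it equals $UU^T$ for some $U$. Hence the statement

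$$\varphi(\rho):\quad\text{for some }\varepsilon\in(0,\rho),\ \text{P}^\varepsilon\text{ has a second-order point }z\text{ with }\|z-\bar z\|^2<\rho$$

is an existential formula of polynomial length and degree two. The point $\bar z$ is a limit exactly when $\varphi(\rho)$ holds for all $\rho>0$. The formula is monotone in $\rho$. By Proposition 2.2(b), it suffices to test one value $\rho=2^{-2^l}$, with $l$ polynomial in the input length. This value is defined by $l$ squarings, so (ii) is in $\exists\mathbb R$.

A point satisfying (1) with support $J$ has $\bar z_J=-Q_{JJ}^{-1}c_J$. All such points are rational of polynomial length, so one value of $\rho$ serves for all of them. For (i), we may therefore quantify $\bar z$ existentially, requiring that it be feasible, satisfy (1), have a negative partial derivative at some biactive pair, and satisfy $\varphi(\rho)$. □

Thus the problems P for which the conclusion of [7] holds without asymptotic weak nondegeneracy cannot be recognized in polynomial time, unless all of $\exists\mathbb R$, and hence NP, can be. Our last two results need no complexity assumption.

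**Corollary 3.1** *Suppose that a Boolean combination of sign conditions on real polynomials in $(Q,c)$ describes, among problems P with $m$ pairs, exactly those that have no spurious limit. Then, for large $m$, one of these polynomials has degree $2^{\Omega(m^{1/5})}$.*

**Proof.** Take $\eta=1$ and $k=\Omega(m^{1/5})$ such that $\text{P}(p)$ has at most $m$ pairs. Add uncoupled pairs with objective $\frac12(x_i^2+y_i^2)$ until there are exactly $m$. This does not affect the existence of spurious limits.

Substitute the affine map $p\mapsto(Q,c)$ into the polynomials. By Theorem 3.1, the resulting conditions describe positive definiteness on the ball $|p|<1$. The product of those substituted polynomials that are not identically zero must vanish on the boundary of the cone of nonnegative forms inside this ball. That boundary is a union of rays, so the product vanishes on all of it. By Proposition 2.2(c), the discriminant divides one of the factors, whose degree is therefore at least $k3^{k-1}$. □

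**Corollary 3.2** *Fix $\eta\in(0,1]$, and let $a=1/\lceil100/\eta\rceil$. For every $k\ge2$ there is a rational problem P, of bit length polynomial in $k$ and with $\|Q-I\|\le\eta$, that has the following properties.*

(a) *Every limit of the method is B-stationary, and every B-stationary point has norm at least $3a^3$.*

(b) *For every $\varepsilon\in[2^{-2^k},\varepsilon_0]$, where $1/\varepsilon_0$ is bounded by a polynomial in $k$, problem $\mathrm P^\varepsilon$ has a local minimizer of norm at most $a^3$.*

**Proof.** Consider

$$p(u)=\frac1{9k}\Big[u_1^2(2u_2-u_1)^2+\sum_{j=2}^{k-1}(u_1u_{j+1}-u_j^2)^2+u_k^4\Big].$$

Then $|p|\le1$. If $p(u)=0$, we get successively $u_k=u_{k-1}=\dots=u_1=0$, so $p$ is positive definite. Evaluating at $u_1=1$ and $u_j=2^{-2^{j-2}}$ for $j\ge2$ gives $\mu(p)\le2^{-2^k}$. Apply Lemma 3.3 and Theorem 3.1 to $\text{P}(p)$. □

By (a) and compactness, the ball $\|z\|\le a^3$ contains no second-order point once $\varepsilon$ is small enough. By (b), this can require a doubly exponentially small $\varepsilon$. That order cannot be exceeded. Indeed, for a rational problem and a rational ball of total bit length $L$, Proposition 2.2(b) shows that the presence of a second-order point in the ball no longer depends on $\varepsilon$ once $\varepsilon\le2^{-2^{L^{c_2}}}$, for an absolute constant $c_2$.

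## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, "The art gallery problem is ∃ℝ-complete," *Journal of the ACM* 69 (2022), Article 4.

[2] A.A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," *Advances in Mathematics* 397 (2022) 108119.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition (Springer, Berlin, 2006).

[4] E.G. Birgin and J.M. Martínez, "Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity," arXiv:2611.08404, 2026.

[5] G. Bouza and G. Still, "Mathematical programs with complementarity constraints: Convergence properties of a smoothing method," *Mathematics of Operations Research* 32 (2007) 467–483.

[6] F. Facchinei, H. Jiang and L. Qi, "A smoothing method for mathematical programs with equilibrium constraints," *Mathematical Programming* 85 (1999) 107–134.

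[7] M. Fukushima and J.-S. Pang, "Convergence of a smoothing continuation method for mathematical programs with complementarity constraints," in M. Théra and R. Tichatschke, eds., *Ill-posed Variational Problems and Regularization Techniques* (Springer, Berlin, 1999) 99–110.

[8] X.M. Hu and D. Ralph, "Convergence of a penalty method for mathematical programming with complementarity constraints," *Journal of Optimization Theory and Applications* 123 (2004) 365–390.

[9] B. Jiang, S. He, Z. Li and S. Zhang, "Moments tensors, Hilbert's identity, and $k$-wise uncorrelated random variables," *Mathematics of Operations Research* 39 (2014) 775–788.

[10] S. Lämmel and V. Shikhman, "On stability of the Scholtes regularization for mathematical programs with complementarity constraints," arXiv:2501.07383, 2025.

[11] G.-H. Lin and M. Fukushima, "A modified relaxation scheme for mathematical programs with complementarity constraints," *Annals of Operations Research* 133 (2005) 63–84.

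[12] T. Miltzow and R.F. Schmiermann, "On classifying continuous constraint satisfaction problems," *TheoretiCS* 3 (2024).

[13] K.G. Murty and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Mathematical Programming* 39 (1987) 117–129.

[14] J. Nie, "Discriminants and nonnegative polynomials," *Journal of Symbolic Computation* 47 (2012) 167–191.

[15] A. Nurkanović and S. Leyffer, "A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints," arXiv:2501.13835, 2025.

[16] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory of Computing Systems* 60 (2017) 172–193.

[17] S. Scholtes, "Convergence properties of a regularization scheme for mathematical programs with complementarity constraints," *SIAM Journal on Optimization* 11 (2001) 918–936.
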